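# Pseudo-Synchronization as Erasure Correction: Condition-Number Exponents of Tuned PALSGD on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates reduce the communication needed by data-parallel training. In Pseudo-Asynchronous Local SGD (PALSGD; Naganuma et al., 2025), $K$ workers average their models every $H$ steps. With probability $p$, a worker replaces a gradient step by mixing with the last global model. The published guarantee forgets the initial point on a time scale linear in the condition number $\kappa$.

We study how far predetermined learning rates, mixing rates and output weights can lower the exponent of $\kappa$. We keep inner SGD and outer averaging, fix $0<p\le1/2$, $K$ and $H$, and consider quadratics with additive noise. If $p\le1/5$ or $H\ge12$, the optimal exponent over all real schedules is exactly
$$\frac{\pi}{2\pi-2\arctan\sqrt{p^H/((1-p^H)K)}}.$$
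Our matching schedule uses negative learning rates. If skipped steps do no mixing, $p^H$ is replaced by $p$. With nonnegative learning rates and convex mixing, the exponent is $\frac12+\frac{1+o(1)}{2\pi}\sqrt{p/(KH)}$ as $p\to0$. Pseudo-synchronization therefore partly repairs skipped steps, although no tuning reaches the exponent $1/2$. Wherever we determine the exponent exactly, we also determine the noise cost of acceleration up to logarithms.

## 1 Introduction

Local SGD (Stich, 2018) and DiLoCo (Douillard et al., 2023) let workers take many steps between two All-Reduce operations. PALSGD (Naganuma et al., 2025) adds *pseudo-synchronization*: at random times, a worker skips its gradient step and moves toward its stored global model. For smooth, strongly convex losses, with inner SGD and outer averaging, its authors give the bound
$$\tilde O\Big(\frac{LH\|x^{(0)}-x^*\|^2}{p}\,e^{-\Omega(pT/(\kappa H))}+\frac{\sigma^2}{\mu KT}+\frac{\kappa H^2\sigma^2}{\mu T^2}\Big)\tag{1}$$
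after $T$ steps. This bound uses constant rates, although the algorithm allows both rates to change at every step.

We ask what that freedom is worth. The answer gives pseudo-synchronization a new role. A mixing step happens exactly when a gradient step is lost, so it can be tuned to compensate for the loss.

Our contributions concern these same optimizers, on quadratics with additive noise:

- **Exact exponent.** With arbitrary real rates, a round can act as one gradient step that is lost with probability $p^H$. When $p\le1/5$ or $H\ge12$, no other use of the $H$ steps gives a better exponent.
- **Convex mixing.** With nonnegative learning rates and convex mixing, $H$ steps improve the exponent as much as multiplying the number of workers by $H$, to first order as $p\to0$. Without mixing, $H$ does not affect the exponent.
- **Cost in noise.** For all fixed $0<p\le1/2$, $K$ and $H$, a tuning that keeps the noise terms of (1) and reduces the initial error by a factor $cT^{-2}$ needs $T\ge\kappa/\operatorname{polylog}\kappa$.

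## 2 Background

On quadratics, gradient descent attains the exponent $1/2$ through learning rates alone, by using the inverse roots of a Chebyshev polynomial (Young, 1953). Long steps amplify the error in directions of high curvature, and the other steps cancel that amplification.

PALSGD disturbs this cancellation because it erases steps at random. Its mean-square residual polynomial has no real roots. We show that the exponent is governed by how close, in angle, a tuning can bring these roots to the positive real axis.

## 3 Preliminaries

### 3.1 The Algorithm

We minimize $F(x)=\mathbb E f(x,\xi)$ using $R$ rounds of $H$ slots, so $T=RH$. Put $q=1-p$. Each worker starts a round at the global model $\bar x$, as in the analysis of Naganuma et al. In slot $t$ it flips an independent coin and updates
$$x\leftarrow\begin{cases}x-g_t\nabla f(x,\xi)&\text{with probability }q,\\ \bar x+a_t(x-\bar x)&\text{with probability }p.\end{cases}$$
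In terms of the learning rate $\alpha_t$ and mixing rate $\eta_t$, we have $g_t=\alpha_t/q$ and $a_t=1-\alpha_t\eta_t/p$. The average of the workers after round $i$ is the global model $\bar x_i$. The output is $\hat x=\sum_{i=0}^Rw_i\bar x_i$, with $w_i\ge0$ and $\sum_iw_i=1$.

### 3.2 Families of Tunings

A *tuning* is a choice of all $g_t$, $a_t$ and $w_i$, made before the run and shared by the workers. We consider three families:

- **Unrestricted:** $g_t$ and $a_t$ are arbitrary real numbers.
- **Convex mixing:** $g_t\ge0$ and $a_t\in[0,1]$. This includes the tuning behind (1).
- **No mixing:** $a_t=1$. Steps are still skipped. This family is our baseline.

## 4 Related Work

### 4.1 Local SGD and Outer Optimizers

Glasgow et al. (2022) prove sharp bounds for Local SGD with a constant learning rate. Woodworth et al. (2021) study the minimax complexity of intermittent communication, and Khaled et al. (2025) analyze outer learning rates and momentum. Momentum methods attain the exponent $1/2$ on our problem class (Woodworth et al., 2020). Lower bounds that apply to all algorithms therefore cannot give our larger exponents.

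### 4.2 Acceleration by Learning Rates

Agarwal et al. (2021) study the stability of Chebyshev steps under additive perturbations. We borrow their idea of obtaining partial acceleration by targeting only the upper part of the spectrum. Beyond quadratics, the silver schedule of Altschuler and Parrilo (2023) has the optimal deterministic exponent (Ye and Liu, 2026; Jeong and Hong, 2026). Bai and Zhou (2026) study long steps with stochastic gradients. Shugart and Altschuler (2025) use negative steps in games.

### 4.3 Random Steps and Potential Theory

The closest work is by Altschuler and Parrilo (2024). They accelerate gradient descent with random steps, measure almost-sure rates, and obtain lower bounds by drawing the curvature at random. We use the same duality, which belongs to logarithmic potential theory (Driscoll et al., 1998). The preprint arXiv:2612.31611 computes second moments of Chebyshev steps under commuting random perturbations. Yarotsky (2025) also relates a convergence exponent to an angle, for stationary methods with memory.

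Our baseline is a case of scalar multiplicative noise, where the residual factors into one term per step. Mixing destroys this factorization. Controlling the roots without it is the main task of this paper.

## 5 Proposed Tunings

### 5.1 The Repetition Round

For small $\epsilon>0$, set
$$g_t=-\epsilon^{H-t}\ \ (t<H),\qquad g_H=1,\qquad a_t=g_t/g_{t-1}\ \ (t\ge2).$$
The value of $a_1$ is irrelevant, and the resulting $\eta_t$ are positive for $t\ge2$.

Let $u_t=(x-\bar x)/g_t$ after slot $t$. A mixing step leaves $u$ unchanged. A gradient step in slot $t\ge2$ gives
$$u_t=\pm\epsilon u_{t-1}-\nabla f(\bar x+g_{t-1}u_{t-1},\xi).$$
As $\epsilon\to0$, this overwrites $u$ by $-\nabla f(\bar x,\xi)$. In the limit, the round performs one gradient step unless all $H$ slots are erased.

### 5.2 The Clustered Round

Convex mixing cannot amplify an earlier step, but it can move a root. Choose distinct numbers $z_1=1,z_2,\dots,z_H$ and write $P_t(\lambda)=\prod_{j\le t}(1-\lambda/z_j)$. Take each $z_t$, for $t\ge2$, much closer to $1$ than $z_2,\dots,z_{t-1}$, and on the side where $P_{t-1}(z_t)<0$. Set
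$$g_t=1/z_t,\qquad a_t=\frac1{1-P_{t-1}(z_t)}\in(0,1)\quad(t\ge2).$$
If only slot $t\ge2$ is erased, the mixing step restores the root $z_t$ at the expense of $z_1$. All single erasures then damage essentially the same root, and their effects add in squares.

### 5.3 Scheduling the Rounds

We multiply all the steps of the $j$-th round of a cycle by a factor proportional to $j^{-1/\rho}$, where $\rho$ is the target exponent. Each cycle ends by repeating its smallest factor. Lemma 6 gives the details.

## 6 Theoretical Results

**Assumption 1 (Quadratic losses).** $f(x,\xi)=\frac12(x-x^*)^\top M(x-x^*)+\langle\xi,x\rangle$, where $\mu I\preceq M\preceq LI$ and $\kappa=L/\mu\ge2$.

**Assumption 2 (Additive noise).** The samples are i.i.d. and independent of the coins, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

These problems satisfy all four assumptions of Naganuma et al., so our lower bounds also hold for their class. A tuning has *guarantee* $(A,B)$ if, on every such problem and from every starting point,
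$$\mathbb EF(\hat x)-F(x^*)\le A\,\big(F(\bar x_0)-F(x^*)\big)+B\,\sigma^2/\mu .$$
Define $\rho(\theta)=\pi/(2\pi-2\theta)$ and
$$\theta_N=\arctan\sqrt{\frac p{qK}},\qquad \gamma=\sqrt{\frac p{qKH}},\qquad\theta_U=\arctan\sqrt{\frac{p^H}{(1-p^H)K}}.$$

| Family | Lower-bound angle | Upper-bound angle |
|---|---|---|
| Unrestricted | $\theta_U$ if $p\le1/5$, $H=1$ or $H\ge12$; otherwise $\theta_U/5$ | $\theta_U$ |
| Convex mixing | $\gamma/(1+9\gamma H)$ | $(1+\varepsilon)\gamma$, for any $\varepsilon>0$ and $p\le p_0(\varepsilon,K,H)$ |
| No mixing | $\theta_N$ | $\theta_N$ |

**Theorem 1 (Exponents of PALSGD, Informal).** *Fix $0<p\le1/2$, $K$ and $H$, and let $\kappa$ be large. Under Assumptions 1 and 2, reaching $A\le\kappa^{-2}$ within a family requires $\Omega(\kappa^{\rho(\theta)}\log(1/A))$ steps, where $\theta$ is its lower-bound angle. It is possible in $O(\kappa^{\rho(\theta)}\log(1/A))$ steps, where $\theta$ is its upper-bound angle.*

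*If the two angles agree and $C\kappa^\rho\log\kappa\le T\le\kappa$, the smallest $B$ compatible with $A\le cT^{-2}$ is*
$$\tilde\Theta\Big(\frac1T\Big(\frac\kappa T\Big)^{\rho/(1-\rho)}\Big).$$

For example, take $p=1/5$, $K=1$ and $H=2$. Unrestricted mixing lowers the optimal exponent from about $0.587$ to about $0.534$.

The lower bound on $B$ holds with every lower-bound angle in the table. For $T\le\kappa$, the noise terms of (1) correspond to $B=\tilde O(T^{-1}\cdot\kappa/T)$. Since $\rho/(1-\rho)>1$, a tuning with $A\le cT^{-2}$ can keep them only if $T\ge\kappa/\operatorname{polylog}\kappa$.

## 7 Discussion and Conclusion

**Summary of Contributions.** On quadratics with additive noise, schedules improve the time scale in (1) polynomially in $\kappa$, at a polynomial cost in noise. Mixing can improve the exponent further by repairing erasures. For every fixed $0<p\le1/2$, $K$ and $H$, the exponent remains above the value $1/2$ that Local SGD attains when it skips no steps.

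**Limitations and Future Work.**

- The upper bounds use a fixed Hessian. Momentum, adaptive rates and adaptive optimizers are not covered.
- The unrestricted exponent is not determined exactly when $p>1/5$ and $2\le H\le11$.
- The convex-mixing exponent is determined only to first order as $p\to0$.
- The constants depend on $p$, $K$ and $H$. The constructions use extreme parameter values and are meant to establish tightness. We report no experiments.

## Appendix A: Missing Proofs

### A.1 Main Result

**Theorem 2 (Exponents of PALSGD).** *Fix $0<p\le1/2$, $K$, $H$ and a family. Under Assumptions 1 and 2, the following hold with $\rho=\rho(\theta)$ and constants $c,C>0$ that depend only on $p,K,H,\theta$.*

*(a) Let $\theta$ be the lower-bound angle. Every guarantee $(A,B)$ of a tuning in the family satisfies*
$$A\ge cT^{-2}\exp(-9T/\kappa^\rho).$$
*If $T\le\kappa$ and $A\le cT^{-2}$, then $B\ge c(\kappa^\rho/T)^{1/(1-\rho)}$. One-dimensional problems suffice for both bounds.*

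*(b) Let $\theta$ be the upper-bound angle, $\ell\ge1$ and $T\ge C\ell\kappa^\rho$. Some tuning in the family has $A=e^{-\ell}$. If $T\le\kappa$, it also has $B=C(\ell\kappa^\rho/T)^{1/(1-\rho)}$.*

Section A.2 sets up notation and Section A.3 states the lemmas. We deduce the theorem in Section A.4 and prove the lemmas in Section A.5.

### A.2 Basic Definitions

Throughout, $0<\theta\le\pi/4$, so $1/2<\rho\le2/3$.

**One round.** Consider $f(x,\xi)=\lambda x^2/2+\xi x$. A worker that starts at $\bar x$ ends the round at $P(\lambda)\bar x+\sum_tc_t(\lambda)\xi_t$, where the coins determine the polynomials $P$ and $c_t$. We have $P(0)=1$ and $\deg c_t<H$. The degree of $P$ is at most the number of gradient steps taken.

Let $Y$ be the average of the $K$ workers' copies of $P$, and put
$$m=\mathbb EP,\qquad Q=\mathbb EY^2=m^2+\frac{\operatorname{Var}P}K,\qquad n=\frac1K\,\mathbb E\sum_tc_t^2 .$$
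With noise variance $\sigma^2$, the round maps $\mathbb E\bar x^2$ to $Q\,\mathbb E\bar x^2+\sigma^2n$. Multiplying all its steps by $h$ gives the pair $(Q(h\lambda),h^2n(h\lambda))$.

If every $\xi_t$ equals $-\lambda\bar x$, the worker does not move. Hence $P-\lambda\sum_tc_t=1$, and Cauchy–Schwarz gives
$$n\ge\frac{(1-m)^2}{\lambda^2KH}.\tag{2}$$

Let $\tilde P$ be the conditional mean of $P$ on an event of probability $\Delta\in(0,1)$. For real $\lambda$, the law of total variance, followed by minimization over $m$, gives
$$\operatorname{Var}Y\ge\frac{\Delta(\tilde P-m)^2}{(1-\Delta)K},\qquad Q\ge\frac{\Delta\,\tilde P^2}{\Delta+(1-\Delta)K}.\tag{3}$$
Write $\delta=\sin\theta_U$. On the event that all slots are erased, $\tilde P=1$. Therefore
$$Q\ge\delta^2,\qquad\text{and}\qquad\operatorname{Var}Y\ge\delta^2Q\ \text{ whenever }m<0.\tag{4}$$

**Angles.** We use the classical identity $\int_0^\infty\log(1+z\lambda)\lambda^{-1-\rho}d\lambda=\pi z^\rho/(\rho\sin\pi\rho)$, valid for $z\notin(-\infty,0]$. It underlies the theory of entire functions with zeros on a ray (Levin, 1996). Taking real parts and using $\rho(\pi-\theta)=\pi/2$ gives
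$$\int_0^\infty\log\Big|1-\frac{\lambda e^{i\phi}}r\Big|\,\frac{\rho\,d\lambda}{\lambda^{1+\rho}}=\frac{\pi\,r^{-\rho}}{\sin\pi\rho}\,\sin\big(\rho(\phi-\theta)\big),\qquad0\le\phi\le\pi,\tag{5}$$
where the case $\phi=0$ follows by continuity.

For $\tau>0$, let $\Lambda$ have density $\rho\tau^\rho\lambda^{-1-\rho}$ on $[\tau,\infty)$. Put
$$\omega(r)=\min(1,\tau/r)^\rho,\qquad\psi(\phi)=\sin\big(\rho(\min(\phi,\pi/3)-\theta)\big).$$
A round is **$\theta$-spread** if there are at most $H$ pairs $(r_j,\phi_j)\in(0,\infty)\times[0,\pi]$ such that
$$m(\lambda)^2\le\prod_j\Big|1-\frac{\lambda e^{i\phi_j}}{r_j}\Big|^2\le Q(\lambda)\qquad\text{for all }\lambda\ge0,\tag{6}$$
$$\frac\pi{\sin\pi\rho}\sum_j\omega(r_j)\psi(\phi_j)\ge-\frac14\sum_j\min(1,\tau/r_j)\qquad\text{for all }\tau>0.\tag{7}$$

A pair of polynomials $(Q,n)$ is a **$\theta$-template** if:

- $Q>0$ on $[0,\infty)$, $Q(0)=1$ and $Q'(0)<0$;
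- $Q-1$ has exactly one positive zero;
- $(1+\lambda)^2n/Q$ is bounded on $[0,\infty)$;
- $\int_0^\infty\lambda^{-1-\rho}\log Q(\lambda)\,d\lambda\le0$.

**The output.** Let $Y_i,m_i,Q_i,n_i$ refer to round $i$. Define $Z_R=w_R$ and $Z_{i-1}=w_{i-1}+Y_iZ_i$. The noise of round $i$ enters $\hat x$ multiplied by $Z_i$, which depends only on later coins. Thus
$$\mathbb E\hat x^2=\bar x_0^2\,\mathbb EZ_0^2+\sigma^2\sum_{i\ge1}n_i\,\mathbb EZ_i^2.\tag{8}$$
Put $\zeta_i=\mathbb EZ_i$ and $b_i=\big(\operatorname{Var}Z_i+\delta^2(\zeta_i)_+^2\big)^{1/2}$, so that $b_i^2\le\mathbb EZ_i^2$.

### A.3 Main Technical Lemmas

The first two lemmas limit what mixing can do to the roots.

**Lemma 1.** *Every unrestricted round and every round without mixing is $\theta$-spread, where $\theta$ is the lower-bound angle of its family.*

**Lemma 2.** *Every round with convex mixing is $\theta$-spread for $\theta=\gamma/(1+9\gamma H)$.*

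The next two turn this into a bound on the output.

**Lemma 3.** *For each $\tau\in[\mu,L]$ there is a probability measure $\nu_\tau$ on $[\mu,L]$ such that every $\theta$-spread round satisfies*
$$\int\log Q\,d\nu_\tau\ge\frac16\sum_j\min(1,\tau/r_j)-9H(\tau/L)^\rho.$$

**Lemma 4.** *For every tuning and every $\lambda$, we have $b_i\ge\delta|\zeta_i|$, $\ b_i\ge\delta w_i/\sqrt2$, and $b_{i-1}^2\ge Q_ib_i^2$.*

The last two give the constructions.

**Lemma 5.** *For each family, with $\theta$ its upper-bound angle, some $\theta$-template is a coefficientwise limit of pairs $(Q,n)$ of rounds in the family.*

**Lemma 6.** *Given a $\theta$-template and $0<\tau\le L$, there is a cycle of at most $C(L/\tau)^\rho$ rescaled copies of it that, for all $0<\lambda\le L$, maps a second moment $E$ to at most*
$$e^{-c\min(1,\lambda/\tau)}E+\frac{C\sigma^2}{\tau\max(\tau,\lambda)}.$$
*The constants depend only on the template and $\theta$.*

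### A.4 Proof of Theorem 2

**Lower bound on $A$.** Let $k$ be the last index with $w_k\ge1/(2R+2)$. Then $w_k\ge1/(4T)$ and $\sum_{i\le k}w_i\ge1/2$. By (8) with $\sigma=0$ and Lemma 4, every $\lambda\in[\mu,L]$ satisfies
$$A\ge b_0^2\ge\frac{\delta^2}{32T^2}\prod_{i=1}^kQ_i(\lambda).\tag{9}$$
Take logarithms and integrate against $\nu_\mu$. Lemma 3 gives $A\ge\frac{\delta^2}{32}T^{-2}e^{-9T/\kappa^\rho}$.

**Lower bound on $B$.** Suppose $T\le\kappa$ and $A\le10^{-6}\delta^2T^{-2}$. The previous bound forces $T\ge\kappa^\rho$. By (9), $\prod_{i\le k}Q_i\le1$ and $b_0\le\delta/16$ on $[\mu,L]$.

Evaluate $b_i$, $\zeta_i$ and $m_i$ at $\lambda=\mu$. Put $d_i=|1-m_i|$ and $S=\sum_{i=1}^kd_ib_i$. Lemma 4 gives $b_{i-1}\ge(1-d_i)b_i$, so $b_i\le b_0+S$ for $i\le k$. Summing the identities $w_{i-1}=\zeta_{i-1}-m_i\zeta_i$ and using Lemma 4 again,
$$\frac12\le\zeta_0-\zeta_k+\sum_{i=1}^k(1-m_i)\zeta_i+w_k\le\frac{4(b_0+S)}\delta .$$
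Hence $S\ge\delta/16\ge b_0$, and $b_i\le2S$ for $i\le k$.

Let $D=2H^22^H$ and $N=(216DT/\kappa^\rho)^{1/(1-\rho)}\ge1$. We claim that at most $N$ rounds contribute half of $S$. If $N>\kappa$, this is clear because $k\le T\le\kappa$.

Otherwise set $\tau=N\mu$. Let $r^{(i)}$ be the smallest $r_j$ of round $i$, or $\infty$ if there is none. Lemma 3 and $\prod_{i\le k}Q_i\le1$ give
$$\sum_{i=1}^k\min(1,\tau/r^{(i)})\le54T(N/\kappa)^\rho=\frac N{4D}.$$
So at most $N$ of these rounds have $r^{(i)}<\tau$.

For each remaining round, (6) bounds the polynomial $m_i$ by $2^H$ on $[0,r^{(i)}]$. Markov's inequality states that a real polynomial of degree at most $H$, bounded by $M$ on $[0,r]$, has derivative at most $2H^2M/r$ there. Thus $d_i\le D\mu/r^{(i)}$. These $d_i$ sum to at most $1/4$, so the remaining rounds contribute at most $S/2$. This proves the claim.

By (8) with $\bar x_0=0$, (2) and Cauchy–Schwarz,
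$$B\ge\frac1{2KH}\sum_{i=1}^kd_i^2b_i^2\ge\frac{S^2}{8KHN}\ge\frac{\delta^2}{2048KHN}.$$

**Upper bound.** Take the template of Lemma 5. For a small constant $c_0\le1$, let
$$N=\min\big\{\kappa,\ (c_0T/(\ell\kappa^\rho))^{1/(1-\rho)}\big\},\qquad\tau=N\mu.$$
If $T\ge\ell\kappa^\rho/c_0$, then $N\ge1$. Repeat the cycle of Lemma 6 as often as possible, use $g_t=0$ and $a_t=1$ in leftover rounds, and output the last global model.

There are at least $\lfloor cT(N/\kappa)^\rho\rfloor\ge\lfloor c\ell N/c_0\rfloor$ cycles. Each contracts every eigendirection of $M$ by $e^{-c/N}$. For small $c_0$, this gives $A\le e^{-\ell}/2$.

In a direction with curvature $\lambda$ and noise variance $\sigma_\lambda^2$, the noise terms form a geometric series with sum at most $C\sigma_\lambda^2/(\tau\lambda)$. Multiplying by $\lambda/2$ and summing over directions gives $B\le C/N$.

For fixed $T$, both coefficients depend continuously on $(Q,n)$, uniformly for $\lambda\in[\mu,L]$. An actual round sufficiently close to the template therefore attains twice these bounds. ∎

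### A.5 Proof of Main Technical Lemmas

#### A.5.1 Proof of Lemma 1

**No mixing.** Put $x_t=(1-qg_t\lambda)^2$ and $y_t=pqg_t^2\lambda^2$. Then $m^2=\prod_tx_t$ and $\mathbb EP^2=\prod_t(x_t+y_t)$. Expanding the products shows that
$$m^2\le\prod_t(x_t+y_t/K)\le Q,\qquad x_t+y_t/K=|1-qg_t\lambda(1+i\tan\theta_N)|^2 .$$
The nonconstant factors have angle $\theta_N$ or $\pi-\theta_N$, where $\psi\ge0$. This proves (6) and (7). It also covers unrestricted rounds with $H=1$, where mixing has no effect.

**Unrestricted rounds with $H\ge2$.** By (4), $Q$ has no real roots. Write it as the product in (6), with $r_1\le r_2\le\cdots$ and $0<\phi_j<\pi$. We will show that $\sum_j\omega(r_j)\psi(\phi_j)\ge0$.

*Step 1: low-degree minorants.* For $1\le k\le H$, the event that a worker takes fewer than $k$ gradient steps has probability $M_kp^H$, where $M_k=\sum_{i<k}\binom Hi(q/p)^i$. Since $\Delta+(1-\Delta)K$ is nonincreasing in $\Delta$, (3) gives
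$$Q\ge M_k\delta^2\tilde P^2\ \text{ on }\mathbb R,\qquad\deg\tilde P<k,\qquad\tilde P(0)=1.\tag{10}$$
Our choice of $\theta\le\theta_U$ ensures
$$(H-1)\tan\theta\le0.21,\qquad M_k\delta^2\ge2k^2\sin^2\theta\quad(2\le k\le H).\tag{11}$$
To check this, use $\tan\theta_U\le(p^{-H}-1)^{-1/2}$ and $M_k\ge2^k-1$:

- If $p\le1/5$, then $(H-1)/\sqrt{5^H-1}\le0.21$ and $M_k\ge k4^{k-1}\ge2k^2$.
- If $H\ge12$, then $(H-1)/\sqrt{2^H-1}\le0.21$. Also $M_2\ge13$, and $M_k\ge\max(79,2^k-1)\ge2k^2$ for $k\ge3$.
- Otherwise $\theta=\theta_U/5$. Use $(H-1)^2\le2^H-1$, $\ M_k\ge k^2/2$ and $\delta\ge2\sin\theta$.

It follows that $\theta\le0.21$, $\ H\theta\le0.42$, $\ \rho\le0.54$ and $(H-1)\rho\tan\theta\le0.114$.

*Step 2: the first $k$ angles cannot all be small.* Call $j$ *wide* if $\cos\phi_j<2/3$, and *narrow* otherwise. Put
$$\Theta_k=\sum_{j\le k}\phi_j,\qquad\beta_k=\frac43\sum_{l>k,\ l\text{ wide}}\frac{r_k}{r_l}.$$
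We claim that
$$\Theta_k<\pi/6\quad\Longrightarrow\quad\sin\Theta_k\ge\sqrt{M_k}\,\delta\,e^{-\beta_k}.\tag{12}$$

We use the phase argument behind the Hermite–Biehler theorem. Write $G(x)=\prod_{j\le k}(x-r_je^{-i\phi_j})=U(x)+iV(x)$ with real polynomials $U,V$. Then $\deg U=k>\deg V$.

On the real line, the argument of $G$ decreases strictly from $k\pi$ to $0$. It equals $k\pi-\Theta_k$ at $0$. At $4r_k/3$, the $j$-th factor has argument at most $3\phi_j$, so the total is below $\pi/2$. Hence $U$ has $k$ simple zeros $x_1,\dots,x_k$, all in $(0,4r_k/3)$.

The function $V/U=\tan\arg G$ decreases between its poles, so its residues are positive. They equal $|G(x_i)|/|U'(x_i)|$. Evaluating its partial fraction expansion at $0$ gives
$$\sum_i\frac{|G(x_i)|}{x_i|U'(x_i)|}=\tan\Theta_k .$$

For $0\le x\le4r_k/3$ and $l>k$, the factor $|1-xe^{i\phi_l}/r_l|$ is at most $1$ if $l$ is narrow. It is at most $e^{x/r_l}$ in any case. So (10) gives
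$$\sqrt{M_k}\,\delta\,|\tilde P(x_i)|\le e^{\beta_k}|G(x_i)|/|G(0)|.$$
Now expand $\tilde P/U$ in partial fractions and evaluate at $0$:
$$\frac1{|G(0)|\cos\Theta_k}=\Big|\frac{\tilde P(0)}{U(0)}\Big|\le\sum_i\frac{|\tilde P(x_i)|}{x_i|U'(x_i)|}\le\frac{e^{\beta_k}\tan\Theta_k}{\sqrt{M_k}\,\delta\,|G(0)|}.$$
This is (12).

*Step 3: partial sums.* Let $S_k=\sum_{j\le k}\psi(\phi_j)$, and let $W_k$ count the wide indices up to $k$. We claim that
$$S_k\ge0.18\,W_k-0.114\,\beta_k.\tag{13}$$

A wide index has $\phi_j>0.84$, so $\psi(\phi_j)\ge\sin0.315\ge0.3$. Every index has $\psi(\phi_j)\ge-\rho\theta$. If $W_k\ge1$, then $S_k\ge0.3W_k-0.114\ge0.18W_k$.

Suppose $W_k=0$. We have $\sin x\ge0.95x$ on $[0,1/2]$ and $\sin x\ge x$ for $x\le0$. Hence $S_k\ge\rho(0.95\,\Theta_k-k\theta)$, which is nonnegative if $\Theta_k\ge\pi/6$. Otherwise (12) applies, and there are two cases:

- If $k\ge2$, then (11) gives $0.95\,\Theta_k\ge k\theta e^{-\beta_k}$. Thus $S_k\ge-\rho k\theta\beta_k$.
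- If $k=1$, we may assume $\phi_1<\theta$. Then $(\theta-\phi_1)\cos\theta\le\sin\theta-\sin\phi_1\le\beta_1\sin\theta$. Thus $S_1\ge-\rho\beta_1\tan\theta$.

Since $\beta_k=0$ unless $k\le H-1$, both cases give (13).

*Step 4: summation by parts.* Write $\omega_j=\omega(r_j)$, and set $\omega_j=0$ after the last index. For each $l$,
$$\sum_{k<l}(\omega_k-\omega_{k+1})r_k\le\int_0^{r_l}r\,|\omega'(r)|\,dr\le\frac\rho{1-\rho}\,r_l\,\omega_l .$$
Combining this with (13) and $\rho\le0.54$,
$$\sum_j\omega_j\psi(\phi_j)=\sum_k(\omega_k-\omega_{k+1})S_k\ge\sum_{l\text{ wide}}\Big(0.18-\frac{0.152\,\rho}{1-\rho}\Big)\omega_l\ge0.\qquad∎$$

#### A.5.2 Proof of Lemma 2

Let $I_t$ indicate a gradient step in slot $t$. As in the Cramér–Rao inequality, we bound the variance by a covariance. Define the real polynomial
$$W=\frac{\operatorname{Cov}(\sum_tI_t,\ P)}{\sqrt{KHpq}}.$$
Then $W(0)=0$, and $m^2\le m^2+W^2\le Q$ on $\mathbb R$. Factor $m+iW=\prod_j(1-\lambda e^{i\phi_j}/r_j)$ with $\phi_j\in(-\pi,\pi]$. The pairs $(r_j,|\phi_j|)$ satisfy (6).

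*Step 1: negative curvature.* Evaluate all polynomials at $\lambda=-y<0$. Let $e_t$ be the coefficient of $\bar x$ after slot $t$. It starts at $1$, and each slot maps it to $(1+g_ty)e_{t-1}$ or to $1+a_t(e_{t-1}-1)$. Hence $e_t\ge1$, and mixing never increases it.

Let $\Gamma_t\ge0$ be the product of the slopes of the maps after slot $t$. Changing $I_t$ from $0$ to $1$ increases $P$ by at least $g_tye_{t-1}\Gamma_t$, a quantity independent of $I_t$. By the chain rule, $y\,\partial_yP=\sum_tI_tg_tye_{t-1}\Gamma_t$. Therefore
$$\operatorname{Cov}\Big(\sum_tI_t,P\Big)\ge pq\sum_t\mathbb E[g_tye_{t-1}\Gamma_t]=p\,y\,\partial_ym,\qquad\text{so}\qquad W\ge\gamma\,y\,\partial_ym.\tag{14}$$

*Step 2: from (14) to angles.* Form a random set $\mathcal S$ by including each $j$ independently with probability $y/(y+r_j)$. Put $\phi_{\mathcal S}=\sum_{j\in\mathcal S}\phi_j$. Expand $m+iW=\prod_j(1+ye^{i\phi_j}/r_j)$ and divide by $\prod_j(1+y/r_j)$. Then (14) becomes
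$$\mathbb E\sin\phi_{\mathcal S}\ge\gamma\,\mathbb E\big[|\mathcal S|\cos\phi_{\mathcal S}\big].$$
The function $\chi(\phi)=\min(1,|e^{i\phi}-1|)$ is subadditive. It satisfies $|\sin\phi|\le\chi(\phi)$ and $1-\cos\phi\le2\chi(\phi)$. Hence $\gamma\,\mathbb E|\mathcal S|\le(1+2\gamma H)\,\mathbb E\sum_{j\in\mathcal S}\chi(\phi_j)$. With $\gamma'=\gamma/(1+8\gamma H)\le1/8$, this implies
$$\sum_j\frac y{y+r_j}\big(\chi(\phi_j)-\gamma'\big)\ge0\qquad\text{for all }y>0.\tag{15}$$

*Step 3: averaging over $y$.* Here $\theta\le1/9$, so $C_\rho=\pi\rho/\sin\pi\rho$ lies in $[1,2]$. We have
$$C_\rho\,\omega(r)-2\min(1,\tau/r)\le\mathbb E\frac\Lambda{\Lambda+r}\le C_\rho\,\omega(r).$$
For $r<\tau$ this is immediate. For $r\ge\tau$, extending the defining integral to $(0,\infty)$ gives exactly $C_\rho\omega(r)$ and adds at most $2\tau/r$. Averaging (15) over $y=\Lambda$ now yields
$$C_\rho\sum_j\omega(r_j)\big(\chi(\phi_j)-\gamma'\big)\ge-2\gamma'\sum_j\min(1,\tau/r_j).$$
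Finally, $\psi(|\phi|)\ge\chi(\phi)/2-\rho\theta\ge(\chi(\phi)-\gamma')/2$, because $1/(2\rho\theta)=1/\theta-1/\pi\ge1/\gamma'$. Dividing the last display by $2\rho$ and using $\gamma'/\rho\le1/4$ proves (7). ∎

#### A.5.3 Proof of Lemma 3

We first show that
$$\mathbb E\log\Big|1-\frac{\Lambda e^{i\phi}}r\Big|\ge\frac\pi{\sin\pi\rho}\,\omega(r)\psi(\phi)+\frac13\min(1,\tau/r).\tag{16}$$
The modulus $|1-te^{i\phi}|$ increases with $\phi\in[0,\pi]$, and with $t$ when $t\ge1$. So it suffices to treat $\phi\le\pi/3$ and $x=\tau/r\le1$.

By (5), integrating over all of $(0,\infty)$ gives the first term of (16). Since $\log|1-te^{i\phi}|\le(t^2-t)/2$, removing the interval $(0,\tau)$ adds at least
$$\frac\rho2\Big(\frac x{1-\rho}-\frac{x^2}{2-\rho}\Big)\ge\frac x3 .$$
This proves (16). With (6) and (7), we obtain $\mathbb E\log Q(\Lambda)\ge\frac16\sum_j\min(1,\tau/r_j)$, and the same bound holds for the product in (6).

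Let $\nu_\tau$ be the law obtained by replacing $\Lambda$, whenever $\Lambda>L$, with an independent uniform point $X\in[L/2,L]$. For $z\in\mathbb C$, put $d=\max\{\operatorname{dist}(z,[L/2,L]),\ L/(4e)\}$. Then $\mathbb E\log|X-z|\ge\log d$. For $\lambda>L$, we also have $|\lambda-z|\le d+\lambda\le12d\lambda/L$.

The replacement therefore lowers the left side of (16) by at most
$$(\tau/L)^\rho(\log12+1/\rho)\le4.5\,(\tau/L)^\rho.$$
The product in (6) has at most $H$ squared factors, which gives the lemma. ∎

#### A.5.4 Proof of Lemma 4

Write $x_-=\max(-x,0)$. By independence,
$$\operatorname{Var}Z_{i-1}=Q_i\operatorname{Var}Z_i+\zeta_i^2\operatorname{Var}Y_i.\tag{17}$$
We show by backward induction that $\operatorname{Var}Z_i\ge\delta^2(\zeta_i)_-^2$. This holds for $i=R$. If it holds for $i$, then
$$\operatorname{Var}Z_{i-1}\ge\delta^2(m_i\zeta_i)_-^2.$$
Indeed, use the first term of (17) when $\zeta_i<0$, and the second term with (4) when $m_i<0$. Since $(\zeta_{i-1})_-\le(m_i\zeta_i)_-$, the induction closes. The first claim follows.

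The second claim is clear for $i=R$. For the other indices, combine the last display with $(m_i\zeta_i)_-+(\zeta_{i-1})_+\ge w_{i-1}$.

The third claim follows directly from (17) if $\zeta_i\le0$. If $\zeta_i>0$ and $m_i<0$, it follows from (17) and (4). If $\zeta_i>0$ and $m_i\ge0$, use $\zeta_{i-1}\ge m_i\zeta_i$ and $\operatorname{Var}Y_i+\delta^2m_i^2\ge\delta^2Q_i$. ∎

#### A.5.5 Proof of Lemma 5

**Unrestricted and no mixing.** Suppose each worker makes one unit gradient step, except with probability $\Delta$, when it stays at $\bar x$. Then $n$ is constant and
$$Q=|1-(1-\Delta)\lambda(1+i\tan\theta)|^2,\qquad\tan^2\theta=\frac\Delta{(1-\Delta)K}.$$
By (5), this is a $\theta$-template. A round without mixing and with one nonzero step realizes $\Delta=p$. The repetition round of Section 5.1 converges to the case $\Delta=p^H$, because the coefficients of $u_H$ are polynomials in $\epsilon$ and $\lambda$.

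**Convex mixing.** Use the clustered round of Section 5.2, with $a_1=1/2$ and $P_0=1$. If only slot $t$ is erased, the residual polynomial is
$$E_t=(1-a_t+a_tP_{t-1})\,P_H/P_t .$$
Fix the $z_t$ and let $p\to0$. Coefficientwise, $m=P_H+O(p)$ and $\operatorname{Var}P=p\sum_t(E_t-P_H)^2+O(p^2)$. Hence, locally uniformly in $w\in\mathbb C$,
$$\frac{Q(z_j+\sqrt p\,w)}p\longrightarrow P_H'(z_j)^2w^2+\frac1K\sum_tE_t(z_j)^2 .$$
By Hurwitz's theorem, the $H$ conjugate root pairs of $Q$ have moduli $r_j\to z_j$ and angles
$$\phi_j=\sqrt{\frac pK}\Big[\Big(\sum_tc_{jt}^2\Big)^{1/2}+o(1)\Big],\qquad c_{jt}=\frac{|E_t(z_j)|}{z_j|P_H'(z_j)|}.$$

We have $c_{11}=1$ and $c_{jt}=0$ for $j>t$. The choice of $a_t$ gives $c_{tt}=0$ for $t\ge2$. For $j<t$,
$$c_{jt}=\frac{a_t|P_{t-1}(z_t)|}{z_j\,|P_{t-1}'(z_j)|\,|1-z_j/z_t|},$$
which depends only on $z_1,\dots,z_t$. As $z_t\to1$ with the earlier points fixed, $c_{1t}\to1$ and $c_{jt}\to0$ for $1<j<t$.

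Choosing the $z_t$ successively, we can thus make $\sum_j(\sum_tc_{jt}^2)^{1/2}$ arbitrarily close to $\sqrt H$, with every $z_t$ arbitrarily close to $1$. For small $p$, this gives $\sum_j\phi_j\le(1+\varepsilon/2)H\gamma$.

With $\theta=(1+\varepsilon)\gamma$, we obtain
$$\sum_j(\phi_j-\theta)\le-\varepsilon H\gamma/2,\qquad\sum_j|\phi_j-\theta|\le2(1+\varepsilon)H\gamma.$$
Each term $r_j^{-\rho}\sin(\rho(\phi_j-\theta))$ equals $\rho(\phi_j-\theta)$ times a factor arbitrarily close to $1$. Their sum is therefore negative, and (5) gives the integral condition.

The polynomial $Q$ has degree $2H$ and is arbitrarily close to $(1-\lambda)^{2H}$. The zeros of $(1-\lambda)^{2H}-1$ are simple, and only $0$ and $2$ are real. So $Q'(0)<0$, and $Q-1$ has exactly one positive zero. The remaining conditions follow from (4) and $\deg n\le2H-2$. ∎

#### A.5.6 Proof of Lemma 6

Let $s=1/\rho>1$, and let $t_0$ be the positive zero of $Q-1$. Then $Q<1$ on $(0,t_0)$ and $Q>1$ beyond $t_0$. There are positive constants with
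$$-C_1t\le\log Q(t)\le-c_1t\ \text{ on }[0,t_0/2],\qquad\log Q\ge c_2\ \text{ on }[2t_0,\infty).$$
Let $V$ be the total decrease of $\log Q$ on $(0,\infty)$. It is finite because $Q$ is positive and eventually increasing.

Fix an integer $j_0\ge2$ with $c_2j_0/2\ge V+1$. Let $J$ be the least integer with $J\ge j_0$ and $(L/\tau)J^{-s}\le t_0/2$. The cycle uses the scales $h=j^{-s}/\tau$ for $j=j_0,\dots,J$. It then uses $C_2J$ further copies of the last scale, where $C_2=\lceil C_1/(c_1(s-1))\rceil$. Its length is $O((L/\tau)^\rho)$, and its scales sum to $O(1/\tau)$.

*Contraction.* Put $u=\lambda/\tau$ and $\varphi(x)=\log Q(ux^{-s})$. The final copies satisfy
$$C_2J\varphi(J)\le-\frac{C_1uJ^{1-s}}{s-1}\le\sum_{k>J}\varphi(k).$$
So the product of the factors $Q$ from index $j$ to the end of the cycle is at most $\exp\sum_{k\ge j}\varphi(k)$. We bound this sum in two cases.

- If $uj^{-s}\le t_0$, every term is nonpositive. The term $k=2j$ is at most $-c_1u(2j)^{-s}$.
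- If $uj^{-s}>t_0$, then $\varphi\ge0$ on $(0,j]$ and $\varphi\ge c_2$ on $(0,j/2]$. The total increase of $\varphi$ is $V$. The template condition gives $\int_0^\infty\varphi\le0$ after substituting $t=ux^{-s}$. Hence
$$\sum_{k\ge j}\varphi(k)\le V+\int_{j-1}^\infty\varphi\le V-\int_0^{j-1}\varphi\le V-\frac{c_2j}2\le-1 .$$

Taking $j=j_0$ gives the contraction factor. Moreover, every suffix of the cycle has product at most $1$, since each final copy has $Q\le1$.

*Noise.* A round of scale $h\le1/\tau$ adds
$$\sigma^2h^2n(h\lambda)\le\frac{C\sigma^2h^2\,Q(h\lambda)}{(1+h\lambda)^2}\le\frac{C\sigma^2h\,Q(h\lambda)}{\max(\tau,\lambda)}.$$
The factor $Q(h\lambda)$ and the later factors form a suffix, so their product is at most $1$. Summing over the scales proves the lemma. ∎
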